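# Growth and Smoothness of J-Monotone Mappings in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We ask which $J$-monotone mappings exist outside Hilbert spaces. We first characterize the uniformly convex and uniformly smooth spaces in which all such mappings satisfy a common doubling inequality. For nonatomic $L_p$, $1<p<\infty$, $p\ne2$, we then find the critical growth exponent $\gamma_p$. Every everywhere defined $J$-monotone mapping, continuous or not, is $O(\|x\|^\gamma)$ at infinity for each $\gamma>\gamma_p$, while $\|x\|^{\gamma_p-1}Jx$ is $J$-monotone. For example, $\gamma_4=9$. The same growth bound holds for accretive mappings. If moreover $p<2$, a $J$-monotone mapping on a connected open set is constant as soon as it is Hölder continuous on one ball with exponent greater than $p-1$, and this exponent is sharp. Finally, no infinite-dimensional $L_p$ with $1<p<\infty$, $p\neq2$, admits a nonzero bounded linear $J$-monotone operator.

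## 1. Introduction

In what follows, $B$ is a real uniformly convex and uniformly smooth Banach space, $J:B\to B^*$ is its normalized duality mapping, and $J^*=J^{-1}$. A mapping $S$ from a subset of $B$ into $B^*$ is called *$J$-monotone* if
$$\langle Sx-Sy,\,J^*(Jx-Jy)\rangle\ge0\tag{1}$$
for all $x,y$ in its domain. With $k\|x-y\|^2$, $k>0$, on the right, (1) becomes $J$-strong monotonicity. Wang, Tang, and Zhang [1] impose this condition, together with Lipschitz continuity, in their Banach space version of Verma's projection method [2, 3].

If $B$ is a Hilbert space, then (1) is ordinary monotonicity. In general it says that $T=S\circ J^*$ is *accretive* in $B^*$:
$$\langle Tu-Tv,\,J^*(u-v)\rangle\ge0.\tag{2}$$
This condition makes the flow $\frac{d}{dt}Jx=-Sx$ nonexpansive in the variable $Jx$. For the instability of the corresponding discrete method with general convex objectives, see [4].

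Monotone mappings from $B$ to $B^*$ are plentiful. They can be linear, have rank one, vanish on a ball, or grow arbitrarily fast. It is natural to ask how much of this freedom remains under (1).

Several earlier results bear on the question. Fitzpatrick, Hess, and Kato [5] proved local boundedness theorems for accretive mappings, without a bound on growth. Kovalev [6] obtained quasisymmetry under a uniform angle condition that is stronger than monotonicity. Borchard and Wachsmuth [7] showed that a space carrying a Lipschitz strongly monotone mapping on a ball is isomorphic to a Hilbert space.

The work closest to ours concerns $L_p[0,1]$, $p\neq2$. Beauzamy and Maurey [8] studied minimal points and their relation to contractive projections onto hyperplanes, which this space lacks. Benyamini and Lin [9] proved that $\|I+A\|>1$ for each nonzero compact linear operator $A$ on it; see [10] for related sharp estimates. In particular, compact *linear* accretive operators on this space vanish.

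In this paper we prove rigidity theorems for nonlinear mappings. Theorem 10 characterizes the doubling property; its basic estimate is a quantitative form of the minimal point idea in [8]. Theorems 11 and 13 give the sharp growth and smoothness exponents described above, and Theorem 16 covers linear operators. Averaging over isometries is a standard device [11], and the proof of Theorem 16 adapts an argument of Kurzweil [12] and of Bonic and Frampton [13].

## 2. Preliminaries

Recall that $J$ and $J^*$ are uniformly continuous on bounded sets. For $x_0\in B$ and $r>0$, put
$$D(x_0,r)=\{x:\|Jx-Jx_0\|<r\},\qquad M(r)=\sup_{x\in D(x_0,r)}\|Sx\|.\tag{3}$$
Thus $D(0,r)$ is an ordinary open ball. In proofs we pass to the accretive mapping $Tu=S(J^*(Jx_0+u))$, for which $M(r)=\sup_{\|u\|<r}\|Tu\|$. Subtracting a constant vector from $T$ preserves accretivity.

**Definition 1.** The space $B$ has *property (A)* if there is $c>0$ such that, for all unit vectors $x\in B$ and $\varphi\in B^*$, some unit vector $z\in B$ satisfies
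$$\langle Jz,x\rangle\ge c,\qquad\langle\varphi,z\rangle\le-c.\tag{4}$$

**Remark 2.** Suppose that (A) fails. Since $z$ may be replaced by $-z$, for each $\epsilon>0$ there are unit vectors $x,\varphi$ with
$$\langle Jz,x\rangle\langle\varphi,z\rangle\ge-\epsilon\|z\|^2,\qquad z\in B.\tag{5}$$
In finite dimension, compactness gives (5) with $\epsilon=0$. Then $Az=\langle\varphi,z\rangle x$ is accretive, and $\lim_{t\to\infty}e^{-tA}$ is a contractive projection onto a hyperplane. Finite-dimensional norms without such projections exist [14] and form an open set. Hence (A) holds in some 2-uniformly convex and 2-uniformly smooth spaces, the class considered in [1].

**Lemma 3.** *Let $T$ be accretive on an open set $O\subset B^*$. If $\|Tu\|\le M$ on a dense subset of $O$, then this holds throughout $O$.*

*Proof.* If $Tu\neq0$, choose $u_n$ in the dense subset so that $h_n=(u_n-u)/\|u_n-u\|\to Tu/\|Tu\|$. By (2), $\langle Tu,J^*h_n\rangle\le\langle Tu_n,J^*h_n\rangle\le M$. Let $n\to\infty$. $\square$

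Measures are assumed nonzero and $\sigma$-finite. For $B=L_p(\mu)$, $1<p<\infty$, we write
$$q=\frac p{p-1},\qquad t^{\langle a\rangle}=|t|^a\operatorname{sgn}t,\qquad j(t)=t^{\langle q-1\rangle}.$$
Then (2) reads $\int(Tu-Tv)\,j(u-v)\,d\mu\ge0$. For the rest of this section, $\mu$ is nonatomic and $p\ne2$.

**Proposition 4.** *The space $L_p(\mu)$ has property (A), with $c$ depending only on $p$.*

*Proof.* Let $x,\varphi$ be unit vectors. By Lyapunov's convexity theorem, some measurable set carries exactly one third of each of the integrals $\int|x|^p$ and $\int\varphi x$. Let $g=2$ on this set and $g=-1$ elsewhere. Then
$$\int\varphi xg=0,\qquad\int|x|^pg^{\langle p-1\rangle}=\frac{2^{p-1}-2}{3}\neq0.$$
So a multiple $z_0$ of $xg$ satisfies $\|z_0\|=1$, $\langle\varphi,z_0\rangle=0$, and $\langle Jz_0,x\rangle=c_0(p)>0$. By uniform continuity of $J$, the normalization of $z_0-tJ^*\varphi$ satisfies (4) for a small $t=t(p)>0$. $\square$

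**Definition 5.** With the supremum taken over nonzero, finitely valued random variables $g$, set
$$\lambda_p=\sup_g\frac{-\mathbb Eg\;\mathbb Ej(g)}{\mathbb E|g|^q},\qquad\gamma_p=1+\frac1{\lambda_p}.\tag{6}$$

**Lemma 6.** *We have $0<\lambda_p\le1$, $\gamma_p=\gamma_q$, and $\gamma_4=9$. For each $\gamma>\gamma_p$ there are positive integers $a,b,s$ with $b>s$ such that the variable $g$ of mean one with values $1+a/s$ and $1-b/s$ satisfies*
$$\mathbb Ej(g)<0,\qquad\mathbb E\big[|g-1|\,|j(g)|\big]<-\gamma\,\mathbb Ej(g).\tag{7}$$

*Proof.* Hölder's inequality gives $\lambda_p\le1$. As in Proposition 4, some two-valued $g$ has $\mathbb Eg=0>\mathbb Ej(g)$. Adding a small positive constant shows that $\lambda_p>0$. Substituting $j(g)$ for $g$ shows that $\lambda_p=\lambda_q$.

In (6) we may normalize $\mathbb Eg=1$. The distributions of mean one on a fixed finite set form a polytope whose vertices have at most two atoms. The quotient in (6) is linear fractional on this polytope, so it is largest at a vertex. When it is positive, one atom is negative and the other exceeds one. For such $g$ we have $|g-1||j(g)|=|g|^q-j(g)$. Approximating the two values by rationals gives (7).

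Finally, $g^4+8g^3-64(g-1)=(g^2+4g-8)^2$. Thus $\mathbb Eg^4+8\mathbb Eg^3\ge0$ when $\mathbb Eg=1$, with equality for the values $-2\pm2\sqrt3$. Hence $\lambda_4=1/8$. $\square$

Let $A_k$ be finitely many disjoint sets of finite positive measure, and divide each into $N$ cells of equal measure. Let $\mathcal E\subset L_q$ be the span of the indicators of the cells, and let $P$ be the contractive projection onto $\mathcal E$ given by averaging over cells. The restriction $U_k$ of $U\in\mathcal E$ to $A_k$ is regarded as a random variable on the uniform space $\{1,\dots,N\}$.

Let $G$ be the group that permutes the cells within each $A_k$ independently. For $T$ accretive on an open ball centered at zero, and $U\in\mathcal E$ in that ball, define
$$\bar TU=\frac1{|G|}\sum_{\theta\in G}\theta^{-1}PT(\theta U).\tag{8}$$

**Lemma 7.** *The mapping $\bar T$ is accretive, commutes with $G$, and satisfies $\|\bar TU\|\le M(r)$ for $\|U\|<r$. Moreover, $(\bar TU)_k$ is a nondecreasing function of $U_k$. These functions do not change when the variables $U_k$ are replaced by others with the same individual distributions.*

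*Proof.* The action of $G$ preserves norms and integrals and commutes with $j$. This gives the first assertions. Let $\theta$ transpose two cells of $A_k$. If $U$ has equal values on them, then $\bar TU=\theta\bar TU$ does too. Otherwise, accretivity for the pair $U,\theta U$ gives the asserted order. The last assertion follows from commutation with $G$. $\square$

The next proposition bounds differences of values of $T$ by a single nonnegative average. For a function $e$ with value $e_k$ on $A_k$ and a random variable $Z$ on $\{1,\dots,N\}$, we denote by $eZ$ the element of $\mathcal E$ with $(eZ)_k=e_kZ$.

**Proposition 8.** *Let $\sigma>1$ and $\kappa,\Lambda>0$. There are $\eta,C>0$, depending only on $q,\sigma,\kappa,\Lambda$, with the following property. Suppose that*

*(i) $Z$ is symmetric, $|Z|\ge1$, $\mathbb E|Z|^q\le\Lambda^q$, and $Z$ takes each of the values $-1,1,\sigma$ with probability at least $\kappa$;*

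*(ii) $e,u,\zeta$ are constant on each $A_k$ and zero elsewhere, with $e_k>0$, $|u|\le\eta e$, and $|\zeta|\le e^{q-1}$;*

*(iii) $T$ is accretive on a ball centered at zero of radius greater than $\Lambda\|e\|$.*

*Then*
$$|\langle Tu-T0,\zeta\rangle|\le C\,\langle\bar T(eZ),j(eZ)\rangle.\tag{9}$$

*Proof.* We shall choose $c\in(0,1/2)$ and then $\eta\le c/4$. For numbers $|d_k|\le2\eta$, put
$$U_k=e_kZ,\qquad V_k=e_k\big(d_k+(1-c)Z\big).$$
Since $|V|\le|U|$, both functions and their rearrangements lie in the domain of $T$. By Lemma 7 we can write
$$(\bar TU)_k=m_k+\phi_k(Z),\qquad(\bar TV)_k=m_k'+\psi_k(Z),$$
where $m_k,m_k'$ are constants, $Z\phi_k(Z)\ge0$, and $Z\psi_k(Z)\ge0$. The $m_k$ are chosen independently of $u$ and the $d_k$. With $\nu_k=\mu(A_k)e_k^{q-1}$, set
$$I=\sum_k\nu_k\mathbb E|\phi_k(Z)j(Z)|,\qquad I'=\sum_k\nu_k\mathbb E|\psi_k(Z)j(Z)|,\qquad\Delta=\sum_k\nu_k|m_k-m_k'|.$$
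Since $\mathbb Ej(Z)=0$, the number $I$ is the pairing on the right of (9).

First, choose three events of equal probability $\kappa'\ge\kappa$ on which $Z=-1,1,\sigma$, respectively. Define $Z^+$ by making the replacements $-1\to1\to\sigma\to-1$ on these events, and define $Z^-$ by the reverse cycle. Both have the distribution of $Z$, and
$$\mathbb Ej(Z^\pm-Z)=\pm\kappa'\big(2^{q-1}+(\sigma-1)^{q-1}-(\sigma+1)^{q-1}\big)\neq0,$$
because $q\ne2$. Put $W_k^\pm=j(Z-d_k-(1-c)Z^\pm)$. Since $\sigma^{-1}|Z|\le|Z^\pm|\le\sigma|Z|$,
$$|W_k^\pm-j(Z-Z^\pm)|\le Cc^{\min(1,q-1)}|Z|^{q-1},\qquad|W_k^\pm|\le C\min(|Z|,|Z^\pm|)^{q-1}.$$
Fix $c$ so small that $\mathbb EW_k^+$ and $\mathbb EW_k^-$ have opposite signs and moduli at least $c_1>0$. For each $k$, select the sign for which $(m_k-m_k')\mathbb EW_k^\pm\le-c_1|m_k-m_k'|$, and replace $Z$ by this $Z^\pm$ in $V_k$. Accretivity for $U$ and the resulting rearrangement of $V$ gives
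$$0\le\sum_k\nu_k\mathbb E\big[(m_k-m_k'+\phi_k(Z)-\psi_k(Z^\pm))W_k^\pm\big]\le-c_1\Delta+C(I+I').\tag{10}$$

Next, accretivity for $U$ and $V$ gives
$$\sum_k\nu_k\mathbb E\big[(m_k-m_k'+\phi_k(Z)-\psi_k(Z))\,j(Z-d_k/c)\big]\ge0.$$
The ratio $j(Z-d_k/c)/j(Z)$ lies in $[2^{1-q},2^{q-1}]$ and differs from one by at most $C\eta/c$. In particular, $|\mathbb Ej(Z-d_k/c)|\le C\eta/c$. Therefore $I'\le CI+C(\eta/c)\Delta$. None of the constants so far depends on $\eta$. Combining this with (10) and fixing $\eta$ small, we obtain
$$I'+\Delta\le CI.\tag{11}$$

Finally, let $t_k=(\bar Tu)_k$, which is the mean of $Tu$ over $A_k$. Choose $\epsilon_k=\pm1$ with $\epsilon_k(t_k-m_k)=|t_k-m_k|$, and take $d_k=u_k/e_k+\eta\epsilon_k$. By symmetry of $Z$,
$$\mathbb Ej\big(\eta\epsilon_k+(1-c)Z\big)=\epsilon_kc_2,\qquad c_2\ge\kappa\big(j(1-c+\eta)-j(1-c-\eta)\big)>0.$$
Accretivity for $V$ and $u$ now yields $c_2\sum_k\nu_k\epsilon_k(t_k-m_k')\le I'$. By (11),
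$$\sum_k\nu_k|t_k-m_k|\le\Delta+I'/c_2\le CI.$$
The same estimate holds with $0$ in place of $u$ and the same $m_k$. The triangle inequality proves (9). $\square$

**Remark 9.** We use Proposition 8 as follows. Let $T$ be accretive on $\{\|u\|<R\}$, and put $t_0=R/(3\Lambda)$. For simple functions $u,\zeta$ with $\|u\|_q<\eta t_0$ and $\|\zeta\|_p=1$, let
$$e=\frac{|u|}{\eta t_0}+|\zeta|^{p-1}.$$
Then $\|e\|_q\le2$. Partition $\{e>0\}$ into sets $A_k$ on which $u$ and $\zeta$ are constant. Applying (9) to $t_0e$ and $t_0^{q-1}\zeta$ gives
$$|\langle Tu-T0,\zeta\rangle|\le C\,I(t_0),\qquad\text{where }I(t)=\langle\bar T(teZ),j(eZ)\rangle.\tag{12}$$

## 3. Main Results

We begin with general spaces.

**Theorem 10.** *For a uniformly convex and uniformly smooth space $B$, the following are equivalent:*

*(i) $B$ has property (A);*

*(ii) there is $C$ such that every $J$-monotone mapping on any set $D(x_0,2r)$ satisfies $M(2r)\le CM(r)$.*

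*In this case, every $J$-monotone mapping on a set $D(x_0,R)$ is bounded. Also, a $J$-monotone mapping on a connected open set is constant if it is constant on some ball.*

*Proof.* Assume (A). Since $B^*$ is uniformly smooth, there is $t>0$ such that
$$\|u-th\|\le\|u\|-ct/2$$
whenever $\|u\|\ge1$, $\|h\|=1$, and $\langle h,J^*u\rangle\ge c\|u\|$.

By scaling, let $r=1$. Take $u$ in the domain of $T$ with $1\le\|u\|<1+ct/2$ and $Tu\neq0$. Apply (4) to $x=J^*u/\|u\|$ and $\varphi=Tu/\|Tu\|$, and put $v=u-tJz$. Then $\|v\|<1$, and (2) gives
$$c\|Tu\|\le-\langle Tu,z\rangle\le-\langle Tv,z\rangle\le M(1).$$
Thus enlarging the radius by a factor of at most $1+ct/2$ multiplies $M$ by at most $1/c$. Iteration proves (ii).

Now let $T$ be accretive on a connected open set $O$. If $T$ is bounded near a point, then by this estimate it is bounded on every open ball in $O$ centered there. Hence the set of such points is open and relatively closed. By Baire's theorem, some set $\{u:\|Tu\|\le n\}$ is dense in a ball, so Lemma 3 shows that such points exist. This proves the boundedness assertion. The same open and closed argument applies to the points near which $T$ equals a given constant.

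If (A) fails, take $x,\varphi$ as in (5) and put
$$Tu=(\langle u,x\rangle-1)_+\varphi+\epsilon u.$$
Then $Tu-Tv=\alpha\langle u-v,x\rangle\varphi+\epsilon(u-v)$ for some $\alpha\in[0,1]$, so $T$ is accretive. But $M(1)=\epsilon$ and $M(2)\ge1-2\epsilon$. Since $\epsilon$ is arbitrary, (ii) fails. $\square$

Doubling implies polynomial growth with some exponent. For $L_p$ we can identify the critical one.

**Theorem 11.** *Let $B=L_p(\mu)$, where $\mu$ is nonatomic, $1<p<\infty$, and $p\ne2$. For each $\gamma>\gamma_p$ there is $C=C(p,\gamma)$ such that every $J$-monotone mapping on $D(x_0,R)$ satisfies*
$$M(R)\le C\Big(\frac Rr\Big)^{\gamma}M(r)<\infty,\qquad0<r\le R.\tag{13}$$
*The mapping $\|x\|^{\gamma_p-1}Jx$ is $J$-monotone, so (13) fails for every $\gamma<\gamma_p$.*

*Proof.* First, we construct a suitable variable $Z$. Take $a,b,s$ from Lemma 6 and put $n=a+b$. Let $y$ be uniform on $\{0,\dots,n-1\}$, and let $y'$ be the residue of $y-a$ modulo $n$. Then $y'$ is also uniform, and $g=1+(y-y')/s$ has the distribution in Lemma 6. For $\sigma,\beta>1$, define
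$$w=j\Big(\frac{\sigma^y-\sigma^{y'-s}}{s\log\sigma}\Big),$$
$$H=\sigma^{\beta n}\,\mathbb E\big[(\sigma^{\beta|y-y'|}-1)|w|\big],\qquad H'=-\mathbb Ew-(\sigma^{\beta n}-1)\mathbb E|w|.$$
As $\sigma\downarrow1$,
$$w\to j(g),\qquad H'\to-\mathbb Ej(g),\qquad\frac H{s\log\sigma}\to\beta\,\mathbb E\big[|g-1||j(g)|\big].$$
By (7), we can fix $\beta$ and then $\sigma$ close to one so that
$$H'>0,\qquad1+H/H'\le\sigma^{s\gamma},\tag{14}$$
and so that $\tau=\sigma^{-(q-1+\beta)}$ is rational.

For a positive integer $L$, let $Y$ take the value $l\in\{0,\dots,L\}$ with probability $c_L\tau^l$. The normalizing constant satisfies $1-\tau\le c_L\le1$. Let $\epsilon$ be a uniform random sign, with $\epsilon,Y,y$ independent, and put
$$Z=\epsilon\sigma^{Y+y},\qquad Z'=\epsilon\sigma^{Y+y'}.$$
These variables have the same distribution. All probabilities are rational, so they can be realized together on a finite uniform space. Moreover,
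$$\mathbb E|Z|^q\le\sigma^{qn}\sum_{l\ge0}\sigma^{(1-\beta)l}=:\Lambda^q,$$
and each of $-1,1,\sigma$ has probability at least $(1-\tau)/(2n)$. Hence Proposition 8 applies with constants independent of $L$.

Next, we estimate the growth of $I(t)$. Fix $u,\zeta,e,t_0$ as in Remark 9. By Proposition 4 and Theorem 10, $M(R)<\infty$. For $0<t\le t_0$, write $(\bar T(teZ))_k=\phi_k^t(Z)$ and define
$$f_t(l)=\frac12\sum_k\mu(A_k)e_k^{q-1}\big(\phi_k^t(\sigma^l)-\phi_k^t(-\sigma^l)\big),\qquad0\le l<L+n,$$
$$\Psi_t(i)=c_L\sum_{l=0}^L\sigma^{-\beta l}f_t(l+i),\qquad0\le i<n.$$
Both functions are nonnegative and nondecreasing by Lemma 7. Also,
$$I(t)=\mathbb E\big[\sigma^{(q-1)y}\Psi_t(y)\big].\tag{15}$$

Each of the two extreme values of $Z$ has probability $c_L\tau^L/(2n)$. Hölder's inequality therefore gives $f_t(L+n-1)\le CM(R)\tau^{-L/q}$. Since
$$\sigma^{-\beta L}\tau^{-L/q}=\sigma^{-(\beta-1)L/p}\to0,$$
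shifting the summation index yields
$$\Psi_t(i)\le\Psi_t(i+1)\le\sigma^\beta\Psi_t(i)+o(1).\tag{16}$$
Here and below, $o(1)$ refers to $L\to\infty$ and is uniform in $t\le t_0$.

Put $F(t)=-\mathbb E[\Psi_t(y)w]$. From (15) and (16),
$$I(t)\le C\Psi_t(0)+o(1),\qquad H'\Psi_t(0)-o(1)\le F(t)\le CI(t).\tag{17}$$
Let $t'=\sigma^{-s}t$. By Lemma 7, $(\bar T(t'eZ'))_k=\phi_k^{t'}(Z')$. The function $j(teZ-t'eZ')$ is a positive multiple of $e^{q-1}\epsilon\sigma^{(q-1)Y}w$. Thus accretivity for $teZ$ and $t'eZ'$ says that
$$\mathbb E\big[(\Psi_t(y)-\Psi_{t'}(y'))w\big]\ge0.$$
Using (16), (17), and (14) in turn, we obtain
$$\begin{aligned}F(t)&\le F(t')+\mathbb E\big[(\Psi_{t'}(y)-\Psi_{t'}(y'))w\big]\\&\le F(t')+H\Psi_{t'}(0)+o(1)\\&\le\sigma^{s\gamma}F(t')+o(1).\end{aligned}\tag{18}$$

Let $m\ge0$ be the least integer with $\sigma^{-ms}R\le r$. It does not depend on $L$, and $\|\sigma^{-ms}t_0eZ\|<r$. Applying (18) $m$ times and using (17), we get
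$$I(t_0)\le C\sigma^{ms\gamma}I(\sigma^{-ms}t_0)+o(1)\le C(R/r)^\gamma M(r)+o(1).$$
Insert this in (12), let $L\to\infty$, and take the supremum over $\zeta$. Since $\|T0\|\le M(r)$ and simple functions are dense, Lemma 3 gives
$$M\big(\eta R/(3\Lambda)\big)\le C(R/r)^\gamma M(r).$$
A fixed number of applications of Theorem 10 proves (13).

Finally, let $Tu=\|u\|^\alpha u$ with $0\le\alpha\le1/\lambda_p$. For $\|u\|=1$ and $h\in L_q$, regard $g=h/u$ as a random variable under the probability measure $|u|^q\mu$. By density, the bound in (6) applies to $g$, and so
$$\langle T'(u)h,j(h)\rangle=\|h\|^q+\alpha\int h\,j(u)\int u\,j(h)\ge\mathbb E|g|^q+\alpha\,\mathbb Eg\,\mathbb Ej(g)\ge0.$$
Homogeneity and integration along segments show that $T$ is accretive. Hence $\|x\|^\alpha Jx$ is $J$-monotone, with $M(r)=r^{1+\alpha}$ at $x_0=0$. Take $\alpha=1/\lambda_p$. $\square$

Theorem 11 does not decide whether (13) holds at $\gamma=\gamma_p$.

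**Corollary 12.** *Let $B$ be as in Theorem 11, let $\gamma>\gamma_p$, and let $S$ be $J$-monotone on a connected open set $O$.*

*(i) If $O=B$, then $\|Sx\|=O(\|x\|^\gamma)$ as $\|x\|\to\infty$.*

*(ii) If $\|Sx-Sx_0\|=O(\|Jx-Jx_0\|^\gamma)$ as $x\to x_0$ for some $x_0\in O$, then $S$ is constant.*

*Proof.* For (i), take $x_0=0$ and $r=1$ in (13). For (ii), apply (13) to $S-Sx_0$ with an exponent in $(\gamma_p,\gamma)$ and let $r\to0$. Then $S$ is constant near $x_0$, and Theorem 10 applies. $\square$

For $p<2$, the mapping $J$ is $J$-monotone and is Hölder continuous with exponent $p-1$ on bounded sets. The next theorem shows that no nonconstant $J$-monotone mapping on an open ball of nonatomic $L_p$ has a better exponent.

**Theorem 13.** *Let $B$ be as in Theorem 11, and let $S$ be $J$-monotone on a connected open set $O$. Then $S$ is constant if, for some nonempty open set $O'\subset O$, one of the following holds:*

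*(i) $p<2$, and the modulus of continuity $\omega$ of $S$ on $O'$ satisfies $\liminf_{t\downarrow0}\omega(t)/t^{p-1}=0$;*

*(ii) $S(O')$ is relatively compact.*

*Proof.* Choose a simple function $x_0$ and $R>0$ with $D(x_0,R)\subset O'$. Let $Z$ be uniform on $\{\pm1,\pm2\}$, realized on $N$ points with $4\mid N$. Fix $u,\zeta,e,t_0$ as in Remark 9, refining the partition so that $x_0$ is constant on each $A_k$. Write $U=t_0eZ$ and $(\bar TU)_k=\phi_k(Z)$.

It suffices to show that $I(t_0)\to0$ along some sequence of values of $N$. Indeed, (12) and Lemma 3 then show that $T$ is constant near zero, and Theorem 10 applies.

Assume (i). Let $\theta_0$ transpose two cells of $A_k$ on which $Z=2$ and $Z=-2$. For $\theta\in G$, the functions $Jx_0+\theta U$ and $Jx_0+\theta\theta_0U$ are uniformly bounded and differ on a set of measure $2\mu(A_k)/N$. They have the same positive norm, independent of $N$. Their images under $J^*$ are therefore within distance $C_0N^{-1/p}$. By (8),
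$$\big(2\mu(A_k)/N\big)^{1/q}\big(\phi_k(2)-\phi_k(-2)\big)=\|\bar T(\theta_0U)-\bar TU\|\le\omega(C_0N^{-1/p}).$$
Since $\phi_k$ is nondecreasing and $Z$ is symmetric,
$$0\le I(t_0)\le CN^{1/q}\omega(C_0N^{-1/p}).$$
For small $t$, let $N$ be the least multiple of four with $C_0N^{-1/p}\le t$. The last bound is then at most $C\omega(t)/t^{p-1}$, as required.

Assume (ii). We have
$$I(t_0)=\frac1{|G|}\sum_{\theta\in G}\langle T(\theta U),\theta j(eZ)\rangle.$$
For fixed bounded $h\in L_q$ and uniformly random $\theta$, the variable $\langle h,\theta j(eZ)\rangle$ has mean zero and variance $O(1/N)$. This is the variance bound for sampling without replacement, since the integral of $h$ over each cell is $O(1/N)$. For any $\delta>0$, the set $S(O')$ has a finite $\delta$-net consisting of bounded functions. Hence $\limsup_NI(t_0)\le\delta\|eZ\|^{q-1}$. Let $\delta\to0$. $\square$

In particular, on a convex set with interior in nonatomic $L_p$, $1<p<2$, every Lipschitz $J$-monotone mapping is constant. So the operator hypothesis of [1, Theorem 16] has no nonconstant example there, even if its monotonicity constant is reduced to zero.

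Since $\gamma_p=\gamma_q$, the results can also be stated without $J$.

**Corollary 14.** *Let $\mu$ be nonatomic, $1<q<\infty$, and $q\ne2$. Every accretive mapping $T:L_q(\mu)\to L_q(\mu)$ is bounded on bounded sets and is $O(\|u\|^\gamma)$ at infinity for each $\gamma>\gamma_q$. If it maps some ball into a compact set, then it is constant. In particular, a nonexpansive mapping of $L_q(\mu)$ that differs from the identity by a compact mapping is a translation.*

The last assertion uses the accretivity of $I-F$ for nonexpansive $F$. It is a nonlinear counterpart of the inequality from [9] quoted in the Introduction.

**Remark 15.** The assumptions on $\mu$ and $p$ are needed. Let $A$ be an atom, and let $\chi$ be a smooth nondecreasing function that vanishes on $(-\infty,1]$. Then
$$Sx=\chi\big((Jx)|_A\big)1_A\tag{19}$$
is $J$-monotone and locally Lipschitz. Its range lies in a line, it vanishes near zero, and it can grow arbitrarily fast. For $p=2$, the mappings $\chi(\langle x,v\rangle)v$ have the same properties. Also, $p<2$ is needed in Theorem 13(i) to exclude Lipschitz mappings, since $J$ itself is Lipschitz for $p>2$.

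At a higher order of smoothness, rigidity persists even in the presence of atoms.

**Theorem 16.** *Let $B=L_p(\mu)$ be infinite-dimensional, $1<p<\infty$, $p\neq2$, and let $S$ be $J$-monotone on an open ball centered at zero. Then $S$ is constant in either of the following cases:*

*(i) $p$ is not an even integer, and $S$ is of class $C^k$ for an integer $k>p$;*

*(ii) $p$ is an even integer, and $S$ is a continuous polynomial of degree less than $p-1$.*

*In particular, every bounded linear $J$-monotone operator from $B$ to $B^*$ is zero.*

*Proof.* In case (ii), put $k=p+1$. Fix $x\ne0$ in the domain, and work in a neighborhood of $x$ where $S$ and its derivatives up to order $k$ are bounded.

Choose disjointly supported unit vectors $v_n\in B$. For a bounded $d$-linear form $A$ and any set of $W$ indices,
$$\Big|\frac1W\sum_nA(v_n,\dots,v_n)\Big|\le\|A\|\,W^{d/p-1}.\tag{20}$$
To see this, evaluate $A$ at $d$ sums $\sum_n\pm v_n$ and average. Use independent signs in the first $d-1$ sums and their products in the last.

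Let $w=N^{-1/p}\sum_{i=1}^N\epsilon_iv_{n_i}$, where $\epsilon_i$ is a uniform sign, $n_i$ is uniform on $\{iW+1,\dots,(i+1)W\}$, and all choices are independent. Then $\|w\|=1$. For $y$ near $x$, small $b>0$, and fixed $\zeta\in B$, we claim that
$$\mathbb E\langle S(y+bw)-Sy,\zeta\rangle\to0,\qquad\mathbb E\langle S(y+bw),w\rangle\to0,\tag{21}$$
in the sense that the upper limits of their moduli as $W\to\infty$ tend to zero as $N\to\infty$.

For the first expression, add the summands of $w$ one at a time and apply Taylor's formula. For the second, expand $\langle S(y+bw),N^{-1/p}\epsilon_iv_{n_i}\rangle$ in the $i$th summand with the others fixed. In both cases the remainders total $O(N^{1-k/p})$. The other terms have the form
$$N^{-d/p}\epsilon_i^dA(v_{n_i},\dots,v_{n_i}),\qquad d\ge1,$$
where $A$ is uniformly bounded and independent of $(\epsilon_i,n_i)$. Terms with odd $d$ have mean zero. For $d<p$, their means tend to zero by (20). For $d>p$, they total $O(N^{1-d/p})$. By hypothesis, no nonzero term has $d=p$ even. This proves (21).

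Fix a small $a>0$, and put
$$\alpha=(\|x\|^p+a^p)^{(2-p)/p},\qquad\beta=(\|y\|^p+b^p)^{(2-p)/p}.$$
As $W\to\infty$, the norms of $x$ and $y$ on the support of $w$ tend uniformly to zero. Consequently,
$$j\big(J(y+bw)-J(x+aw)\big)=j\big(\beta y^{\langle p-1\rangle}-\alpha x^{\langle p-1\rangle}\big)+cw+o(1)$$
in $B$, where $c=j(\beta b^{p-1}-\alpha a^{p-1})$. Apply (1) to these two points, take expectations, and use (21). With $\rho=\beta/\alpha$, we get
$$\big\langle Sy-Sx,\;j\big(\rho y^{\langle p-1\rangle}-x^{\langle p-1\rangle}\big)\big\rangle\ge0.\tag{22}$$
Since $p\neq2$, varying $b$ near $a$ gives (22) for all $(y,\rho)$ in a neighborhood of $(x,1)$.

For bounded measurable $g$ and $\xi\in\mathbb R$, take $y=x(1+t(g-\xi))$ and $\rho=1+(p-1)t\xi$. Dividing (22) by $t^q$ and letting $t\downarrow0$ yields
$$\big\langle S'(x)(xg)-\xi S'(x)x,\;x\,j(g)\big\rangle\ge0.$$
As $\xi$ and $g$ are arbitrary, $S'(x)x$ vanishes on the support of $x$. For any $z\in B$, the functions whose support contains that of $z$ are dense. By continuity, $\langle S'(x)x,z\rangle=0$ for all $x$ in the ball and all $z$. Thus $S$ is constant along rays, and $Sx=S0$. $\square$

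**Remark 17.** If $\mu$ has an atom, the mapping (19) is of class $C^k$ for every integer $k<p$, because the norm is so away from zero [13]. Hence the threshold $p$ in (i) cannot be replaced by any such integer. On $L_4$, the polynomial $x\mapsto x^3=\|x\|^2Jx$ is $J$-monotone by the last part of the proof of Theorem 11. So (i) does not extend to $p=4$, and the degree bound in (ii) is sharp there.
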